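# Non-invertible functions of antipersistent fractional Gaussian noise are strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional Gaussian noise with Hurst index $H<1/2$ is short-range dependent, yet it is not strong mixing. Which of its instantaneous transformations are? We show that they are exactly the non-invertible ones, for example the non-monotone polynomials. More generally, take a stationary Gaussian sequence whose past and future are at a positive angle. If adding white noise makes it strong mixing, then so does every non-invertible transformation. The converse holds for transformations of Hermite rank one.

&nbsp;

Consider a stationary Gaussian sequence $\{Z_i\}$ with mean $0$, variance $1$ and covariances $\gamma(n)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm in\lambda}f(\lambda)\,d\lambda$, and put $X_i=G(Z_i)$ for a Borel function $G$. Call $G$ *invertible* if some Borel function $\Psi$ satisfies $\Psi(G(x))=x$ for almost every $x$. A non-constant polynomial is invertible exactly when it is monotone. The *Hermite rank* of a function $g$ with $\mathbb Eg(Z_0)^2<\infty$ is the least $m\ge1$ with $\mathbb Eg(Z_0)H_m(Z_0)\ne0$, where $H_m$ is the $m$-th Hermite polynomial.

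The mixing coefficients¹ of $\{X_i\}$ never exceed those of $\{Z_i\}$, and this is the usual way of proving that $\{X_i\}$ is strong mixing (see Bai and Taqqu [2], Section 5.1). For a long-range dependent $\{Z_i\}$, Rosenblatt [11] showed that $\{Z_i^2\}$ can fail to be strong mixing. Bai and Taqqu [1] showed that a polynomial $P(Z_i)$ can fail to be so even when it is short-range dependent (SRD), because a second polynomial $Q$ may lower the Hermite rank.

¹ *For the $\sigma$-fields generated by $\{X_i,i\le0\}$ and $\{X_j,j\ge n\}$, let $\alpha_X(n)$ be the supremum of the covariances of their indicators and $\rho_X(n)$ their maximal correlation. Let $\beta_X(n)\in[0,1]$ be the total variation distance between the joint law and the product of the two marginal laws. Strong mixing means $\alpha_X(n)\to0$, and absolute regularity means $\beta_X(n)\to0$. One has $4\alpha_X\le\rho_X$ and $2\alpha_X\le\beta_X$; see Bradley [3].*

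The Gaussian process can, however, fail to be strong mixing while being SRD itself. Fractional Gaussian noise has $f(\lambda)\asymp|\lambda|^{1-2H}$, and for $H<1/2$ the obstacle is the zero of $f$. Nonlinear transformations remove this zero from the spectral density, as observed by Dittmann and Granger [4]. That does not decide the question of mixing, since $Z_i^3$ generates the same $\sigma$-field as $Z_i$. How much information must $G$ discard in order to make the process strong mixing? We will see that *any* loss suffices, even if $G$ is finite-to-one and fails to be injective only on a tiny interval.

We assume that the past and the future of $\{Z_i\}$ are at a positive angle:
$$\varrho:=\rho_Z(1)<1.\tag{1}$$
Three classical facts will be used. In them, $\tilde v$ is the conjugate function of $v$, and the $L^p$ statements follow from Zygmund [12], Theorem VII.2.11.

- By Kolmogorov and Rozanov [9], the maximal correlation of a Gaussian sequence can be computed on linear combinations, and strong mixing of such a sequence is equivalent to $\rho(n)\to0$.
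- By Helson and Szegő [6], (1) holds if and only if $f=e^{u+\tilde v}$ with $u$ bounded and $\|v\|_\infty<\pi/2$. Then $1/f\in L^p$ for some $p\in(1,2]$. Condition (1) holds if $f(\lambda)\asymp|\lambda|^a$ on $[-\pi,\pi]$ with $|a|<1$, hence for every fractional Gaussian noise.
- By Helson and Sarason [5], the maximal *linear* correlation at lag $n$ of a stationary sequence tends to $0$ if and only if it has a spectral density $|T|^2e^{u+\tilde v}$, with $T$ a trigonometric polynomial and $u,v$ continuous. Such a density is in $L^q$ for every $q<\infty$.

Let $\{\varepsilon_i\}$ be i.i.d. standard normal and independent of $\{Z_i\}$.

**Theorem 1.** *Assume (1).*

*(a) If $\{Z_i+\varepsilon_i\}$ is strong mixing and $G$ is not invertible, then $\rho_X(n)\to0$. In particular, $\{X_i\}$ is strong mixing.*

*(b) If $\{X_i\}$ is strong mixing and $Q\circ G$ has Hermite rank $1$ for some Borel function $Q$, then $\{Z_i+\varepsilon_i\}$ is strong mixing.*

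**Remark 2.** The hypothesis on $\{Z_i+\varepsilon_i\}$ is the Helson–Sarason condition for $1+f$. It holds whenever $f$ is continuous, and so whenever $\sum|\gamma(n)|<\infty$. Thus, under (1), every non-invertible function of an SRD Gaussian sequence is strong mixing.

The proof of (a) uses the Hermite rank in the direction opposite to [1]. A zero of $f$ is a pole of $1/f$, so the dual sequence of Kolmogorov's interpolation theory is long-range dependent. Non-invertibility will let us *raise* the Hermite rank of the dual variables without changing their correlation with any function of $\{X_i\}$.

For the next two lemmas, assume (1) and that $f\in L^q$ for all $q<\infty$. We write $\|\cdot\|$ for Hilbert norms, and all sums over $i$ are finite. The dual variable $\xi_j$ is the element of the closed linear span of $\{Z_i\}$ whose spectral representative is $e^{\mathrm ij\lambda}/f(\lambda)$. Thus
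$$\mathbb E\xi_iZ_j=\delta_{ij},\qquad s:=\mathbb E\xi_0^2\in[1,\infty).$$
If $s=1$, then $\{Z_i\}$ is i.i.d. and there is nothing to prove, so let $s>1$. Set
$$\mu_i=Z_i-\frac{\xi_i}{s},\qquad \zeta_i=\frac{\xi_i-Z_i}{\sqrt{s-1}}=\sqrt{s-1}\,Z_i-\frac{s\,\mu_i}{\sqrt{s-1}}.\tag{2}$$
Given $\{Z_j,j\ne i\}$, the variable $Z_i$ is $N(\mu_i,1/s)$. The pair $Z_i,\zeta_i$ is orthonormal, and $\{\zeta_i\}$ has spectral density $f_\zeta=(1/f-2+f)/(s-1)\in L^p$. By the Hausdorff–Young inequality, we can fix an integer $M\ge2$ with $\sum_n|\mathbb E\zeta_0\zeta_n|^M<\infty$.

**Lemma 3.** *(a) Suppose that each $U_i\in L^2$ is a function of $(Z_i,\zeta_i)$, possibly depending on $i$, and that*
$$U_i\perp Z_i,\qquad U_i\perp 1,\zeta_i,\dots,\zeta_i^{M-1}.\tag{3}$$
*Then $\|\sum U_i\|^2\le C\sum\|U_i\|^2$, where $C$ depends only on $f$.*

*(b) Let $\{B_i\}$ be an independent copy of $\{Z_i\}$ and let $k\ge1$. Let $\psi$ be bounded, with $\mathbb E\psi(B_0)B_0^l=0$ for $0\le l\le k$. If the $h_i$ are polynomials of degree less than $k$ in the variables $B_j$, then*
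$$\Big\|\sum h_i\,\psi(B_i)\,\xi_i\Big\|^2\le C\sum\|h_i\|^2,$$
*where $C$ depends only on $f$, $k$ and $\psi$.*

*Proof.* If the Gram matrix of vectors $w_i$ has operator norm at most $K$, then for any vectors $y_i$ in another Hilbert space,
$$\Big\|\sum w_i\otimes y_i\Big\|^2\le K\sum\|y_i\|^2.\tag{4}$$
To see this, expand the $y_i$ in an orthonormal basis. The bound applies, with some finite $K$, to each of the sequences
$$Z_i\otimes Z_i,\qquad Z_i\otimes\zeta_i,\qquad \zeta_i^{\otimes M}.$$
Indeed, the first and third Gram matrices are Toeplitz with absolutely summable rows. The second is Toeplitz with symbol $f*f_\zeta$, which is bounded by Hölder's inequality.

Let $\mathcal H$ be the Gaussian space spanned by all the $Z_j$ and $B_j$. Identify its $q$-th Wiener chaos isometrically with the symmetric tensors in $\mathcal H^{\otimes q}$ (Janson [8], Chapter 4). It suffices to prove both inequalities in each chaos, with a constant independent of $q$. Let $T_i$ be the tensor representing the $q$-th component of the $i$-th summand.

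In case (a), $T_i$ is a linear combination of words of length $q$ in the orthonormal letters $Z_i,\zeta_i$. By (3), $T_i=0$ for $q\le1$, and the word $\zeta_i^{\otimes q}$ is absent when $q<M$. Split $T_i$ into at most $2^M$ orthogonal pieces according to the first $\min(q,M)$ letters. Each pattern that occurs either equals $\zeta_i^{\otimes M}$ or contains $Z_i$ and a second letter. After a permutation of the factors which depends only on the pattern, (4) applies to it. Hence $\|\sum T_i\|^2\le2^MK\sum\|T_i\|^2$.

In case (b), write $h_i\xi_i=\sum_{l<k}B_i^lR_{i,l}$, where $R_{i,l}$ is a polynomial of degree at most $k$ in Gaussian variables orthogonal to $B_i$. Each $B_i^l\psi(B_i)$ is orthogonal to $1$ and $B_i$. So in the decomposition $\mathcal H=\mathbb RB_i\oplus B_i^\perp$, every component of $T_i$ has at least two factors $B_i$ and at most $k$ factors in $B_i^\perp$. Split $T_i$ according to the types of its first $\min(q,k+2)$ factors. Each pattern that occurs contains $B_i$ twice, so (4) gives $\|\sum T_i\|^2\le2^{k+2}K\sum\|T_i\|^2$. Finally, $\|h_i\psi(B_i)\xi_i\|^2\le s\|\psi\|_\infty^2\|h_i\|^2$. ∎

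Non-invertibility enters only through the next lemma.

**Lemma 4.** *Suppose that $G$ is not invertible. Fix $\sigma,\tau>0$ and $k\ge1$. There are a bounded Borel function $\psi$, with $\mathbb E\psi(Z_0)Z_0^l=0$ for $0\le l\le k$, and a Borel function $u$ on $\mathbb R^3$ with the following properties. For every $b\in\mathbb R$, the variable $U_i(b)=u(Z_i,\zeta_i,b)$ satisfies (3), and $\sup_b\|U_i(b)\|<\infty$. Moreover,*
$$\mathbb E[F\xi_i]=\mathbb E[F\,W_i(b)],\qquad W_i(b):=U_i(b)+\psi(b)\xi_i,\tag{5}$$
*whenever $F\in L^2$ is a function of $G(\sigma Z_i+\tau b)$ and $\{Z_j,j\ne i\}$.*

*Proof.* By stationarity, take $i=0$. Fix $b$ for the moment. The function $g_b(z)=G(\sigma z+\tau b)$ is not invertible. Define
$$N_l=\zeta_0^l-\mathbb E[\zeta_0^l\mid g_b(Z_0),\mu_0],\qquad 1\le l<M.$$
These are functions of $(Z_0,\zeta_0)$. The conditional law of $(Z_0,\zeta_0)$ given $\{Z_j,j\neq0\}$ depends only on $\mu_0$. Therefore $\mathbb E[FN_l]=0$ for every $F$ as in the statement.

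We claim that the $N_l$ are linearly independent. Otherwise, for some non-constant polynomial $R$, the variable $R(\zeta_0)$ is almost surely a function of $(g_b(Z_0),\mu_0)$. The pair $(Z_0,\mu_0)$ has a positive density on $\mathbb R^2$. By (2) and Fubini's theorem, for almost every $c$ the polynomial $z\mapsto R(\sqrt{s-1}\,z+c)$ is then almost everywhere a Borel function of $g_b(z)$. By Taylor's formula and the Vandermonde determinant, any $\deg R+1$ distinct translates of $R$ span all polynomials of degree at most $\deg R$. Hence $z$ itself is almost everywhere a Borel function of $g_b(z)$, a contradiction.

The matrix $\mathbb E[N_l\zeta_0^m]=\mathbb E[N_lN_m]$, $1\le l,m<M$, is thus nonsingular. So there are unique coefficients $a_l(b)$ such that
$$U^*(b)=\xi_0-\sum_{l}a_l(b)N_l$$
is orthogonal to $\zeta_0,\dots,\zeta_0^{M-1}$. It is also orthogonal to $1$ and $\mu_0$, because $\xi_0$ and the $N_l$ are. By (2), it is orthogonal to $Z_0$. Thus $U^*(b)$ satisfies (3), and $\mathbb E[F\xi_0]=\mathbb E[FU^*(b)]$.

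It remains to obtain a bound uniform in $b$. Let $B$ be an independent standard normal variable, and choose Borel versions of $\mathbb E[\zeta_0^l\mid g_B(Z_0),\mu_0,B]$. These make the construction jointly Borel for $b$ in a Borel set of full measure. Inside that set, choose a bounded Borel set $A$ of positive measure on which $\|U^*(b)\|$ is bounded. The Gram matrix of $1,b,\dots,b^k$ on $A$ is nonsingular. Hence there is a function $\chi$, polynomial on $A$ and zero elsewhere, with $\mathbb E\chi(B)B^l=\mathbb EB^l$ for $0\le l\le k$. Take $\psi=1-\chi$, and take $U_0(b)=\chi(b)U^*(b)$ on $A$ and $U_0(b)=0$ elsewhere. ∎

*Proof of Theorem 1.* (a) The Helson–Sarason theorem gives $1+f\in L^q$ for all $q<\infty$, so the lemmas apply. Let $I$ be a finite set. Let $F(z)$ be a function of $\{G(z_i),i\in I\}$ with $\mathbb EF(Z)=0$ and $\|F(Z)\|=1$. The projection of $F(Z)$ on the $k$-th chaos is a polynomial $F_k(Z)$ in $\{Z_i,i\in I\}$. We first show that
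$$\sum_{i\in I}\|\partial_iF_k(Z)\|^2\le C_k,\tag{6}$$
where $C_k$ depends neither on $I$ nor on $F$.

Let $B$ be an independent copy of $Z$, let $V=(Z+B)/\sqrt2$, and let $h_i=\partial_iF_k(B)$. Then $h_i$ is in chaos $k-1$ and $h_i\xi_i$ is in chaos $k$. Gaussian integration by parts and Mehler's formula give
$$\mathbb E[F(V)h_i\xi_i]=\mathbb E[F_k(V)h_i\xi_i]=2^{-1/2}\,\mathbb E[\partial_iF_k(V)h_i]=2^{-k/2}\|h_i\|^2.$$
Condition on $B$ and use (5) with $\sigma=\tau=2^{-1/2}$. This yields
$$2^{-k/2}\sum\|h_i\|^2=\mathbb E\Big[F(V)\sum h_iW_i(B_i)\Big]\le\Big\|\sum h_iU_i(B_i)\Big\|+\Big\|\sum h_i\psi(B_i)\xi_i\Big\|.$$
Both norms are at most $C(\sum\|h_i\|^2)^{1/2}$: the first by Lemma 3(a), applied conditionally on $B$, and the second by Lemma 3(b). This proves (6).

Now let $I\subset(-\infty,0]$, and let $F'$ be a function of the same kind on a finite set $J\subset[n,\infty)$. For vectors $x,y$ indexed by $I,J$, the sum $\sum\gamma(j-i)x_iy_j$ is the covariance of $\sum x_i(Z_i+\varepsilon_i)$ and $\sum y_j(Z_j+\varepsilon_j)$. Therefore
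$$\Big|\sum_{i,j}\gamma(j-i)x_iy_j\Big|\le\rho_{Z+\varepsilon}(n)\,[x]\,[y],\qquad [x]^2:=\sum_ix_i^2+\sum_{i,i'}\gamma(i-i')x_ix_{i'}.\tag{7}$$
For elements of the $k$-th chaos,
$$k\,\mathbb E[F_kF_k']=\mathbb E\sum_{i,j}\gamma(j-i)\,\partial_iF_k\,\partial_jF_k'.$$
The same identity with $F_k$ in both places, together with (6), shows that $\mathbb E\big([\nabla F_k]^2\big)\le k+C_k$. Applying (7) to the two gradients gives $|\mathbb EF_kF'_k|\le(1+C_k)\rho_{Z+\varepsilon}(n)$.

We also have $|\mathbb EF_kF'_k|\le\varrho^k$. Indeed, the projection of the linear future on the linear past has norm $\varrho$, and conditional expectation acts on the $k$-th chaos as its $k$-th tensor power. Functions of finitely many coordinates are dense, so
$$\rho_X(n)\le\sum_{k\ge1}\min\big\{\varrho^k,\ (1+C_k)\rho_{Z+\varepsilon}(n)\big\}.$$
This tends to $0$ by dominated convergence.

(b) We first pass from $\alpha_X$ to $\rho_X$ by a standard truncation. Let $r=1+\varrho<2$. Nelson's hypercontractivity theorem ([8], Chapter 5) gives $|\mathbb EFF'|\le\|F\|_r\|F'\|_r$ when $F$ and $F'$ are functions of the past and of the future of $\{Z_i\}$. If $\|F\|_2=1$, then $\|F1_{\{|F|>L\}}\|_r\le L^{1-2/r}$. Truncating both variables at level $L$, we get
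$$\rho_X(n)\le4L^2\alpha_X(n)+4L^{1-2/r}\qquad\text{for every }L>0.$$
Hence $\rho_X(n)\to0$.

The sequence $Y_i=Q(X_i)$ has covariance $c^2\gamma(n)+\eta(n)$, where $c\ne0$. Here $\eta$ is the covariance contributed by the Hermite terms of order at least $2$, so $|\eta(n)|\le C\gamma(n)^2$. The spectral density of $\{Y_i\}$ is at least $c^2f$, and it is in $L^2$ by the Helson–Sarason theorem. Thus $f\in L^2$ and $\sum|\eta(n)|<\infty$. It follows that $\operatorname{Var}(\sum x_iY_i)\le C[x]^2$. For $x,y$ as in (7), we obtain
$$c^2\Big|\sum_{i,j}\gamma(j-i)x_iy_j\Big|\le\Big(C\rho_X(n)+\sum_{m\ge n}|\eta(m)|\Big)[x]\,[y].$$
Therefore $\rho_{Z+\varepsilon}(n)\to0$. ∎

For a polynomial $P$ that is not even, the function $Q$ in Theorem 1(b) always exists. We may assume that the leading coefficient is positive. For large $y$, the set $\{P>y\}$ is either $(x_+,\infty)$ or $(-\infty,x_-)\cup(x_+,\infty)$, with $x_-<0<x_+$. If $\phi$ is the standard normal density, $\mathbb E[Z_01_{\{P(Z_0)>y\}}]$ equals $\phi(x_+)$ or $\phi(x_+)-\phi(x_-)$ respectively. This vanishes for all large $y$ only if $x_-=-x_+$ for all large $y$, which forces $P$ to be even. Approximating the indicator, we can even take $Q$ smooth with compact support. So, under (1), *if $P$ is neither monotone nor even, then $\{P(Z_i)\}$ is strong mixing if and only if $\{Z_i+\varepsilon_i\}$ is.*

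We turn to absolute regularity. For a Gaussian sequence, the criterion involves the Fourier coefficients of $\log f$ (Ibragimov and Rozanov [7], Chapter IV). In the next theorem, those of $f$ take their place. Put
$$\Delta(n)^2=\sum_{i\le0,\ j\ge n}\gamma(j-i)^2=\sum_{m\ge n}(m-n+1)\gamma(m)^2.$$

**Theorem 5.** *Assume (1), and suppose that $f$ is bounded.*

*(a) If $G$ is not invertible and $\Delta(1)<\infty$, then $\beta_X(n)\le C\Delta(n)$ for all $n\ge1$, where $C$ depends only on $f$ and $G$.*

*(b) Let $G$ be a polynomial that is neither monotone nor even. If $\Delta(1)<\infty$, then $\beta_X(n)\asymp\Delta(n)$ as $n\to\infty$. If $\Delta(1)=\infty$, then $\beta_X(n)=1$ for all $n$.*

*Proof.* Fix finite sets $I\subset(-\infty,0]$ and $J\subset[n,\infty)$. The constants below do not depend on $I$, $J$ or $n$. Sums over $i,j$ run over $I\times J$, and we write $\gamma_{ij}=\gamma(j-i)$ and $D^2=\sum\gamma_{ij}^2$.

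Let $\Sigma_t$ be the covariance matrix of $(Z_I,Z_J)$ with its off-diagonal blocks multiplied by $t\ge0$. Since $x_v=\mathbb E[\xi_v\sum_m x_mZ_m]$, we have $\operatorname{Var}(\sum_m x_mZ_m)\ge\max_v x_v^2/s$. Hence, for $t\varrho<1$,
$$x^{\mathsf T}\Sigma_tx\ge(1-t\varrho)\,x^{\mathsf T}\Sigma_0x\ge(1-t\varrho)\max_vx_v^2/s.\tag{8}$$
Write $\mathbb E_t$ for expectation when the random vector $B$ is $N(0,\Sigma_t)$. For smooth $\Phi$ with bounded derivatives, the classical Gaussian interpolation formula reads
$$\frac d{dt}\mathbb E_t\Phi(B)=\sum\gamma_{ij}\,\mathbb E_t\,\partial_i\partial_j\Phi(B).\tag{9}$$

(a) Choose $\sigma,\tau>0$ with $\sigma^2+\tau^2=1$ and $\tau^2>\varrho$, and let $0\le t\le\tau^{-2}$. Let $Z',Z''$ be copies of $Z$ such that $Z',Z'',B$ are independent. Primes will mark the variables built from these copies. The vector $V=\sigma(Z'_I,Z''_J)+\tau B$ has covariance $\Sigma_{\tau^2t}$. Its two halves are independent at $t=0$, and it has the law of $(Z_I,Z_J)$ at $t=\tau^{-2}$.

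Let $F(z)$ be the indicator of an event determined by $\{G(z_v),v\in I\cup J\}$. It suffices to show that $|\frac d{dt}\mathbb E_tF(V)|\le CD$. The function $\Phi(b)=\mathbb EF(\sigma(Z'_I,Z''_J)+\tau b)$ is smooth with bounded derivatives, and the Cameron–Martin formula gives
$$\partial_i\partial_j\Phi(B)=(\tau/\sigma)^2\,\mathbb E[F(V)\xi_i'\xi_j''\mid B].$$
Use Lemma 4 with $k=5$. Conditionally on $(B,Z'')$, we may replace $\xi_i'$ by $W_i'=W_i'(B_i)$. Then, conditionally on $(B,Z')$, we may replace $\xi_j''$ by $W_j''=W_j''(B_j)$. By (9), it remains to prove that
$$\Big\|\sum\gamma_{ij}W_i'W_j''\Big\|\le CD.$$
With $\psi_v=\psi(B_v)$, write
$$W_i'W_j''=U_i'W_j''+\psi_i\xi_i'\,U_j''+\psi_i\psi_j\,\xi_i'\xi_j''.$$

For the first term, Lemma 3(a), applied conditionally on $(B,Z'')$, gives
$$\Big\|\sum\gamma_{ij}U_i'W_j''\Big\|^2\le C\sum_i\Big\|\sum_j\gamma_{ij}W_j''\Big\|^2\le CD^2.$$
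The last step uses both parts of Lemma 3 and the fact that $B_J$ has the law of $Z_J$. The second term is bounded in the same way, with $I$ and $J$ interchanged.

For the third term, independence gives
$$\Big\|\sum\gamma_{ij}\psi_i\psi_j\xi_i'\xi_j''\Big\|^2\le s^2\sum_{i,i'\in I}\ \sum_{j,j'\in J}|\gamma_{ij}\gamma_{i'j'}|\,\big|\mathbb E_t\psi_i\psi_{i'}\psi_j\psi_{j'}\big|.\tag{10}$$
Let $d=\max(|i-i'|,|j-j'|)$, and suppose that $d\ge1$. Since $I$ lies to the left of $J$, either the smallest or the largest of the four indices is at distance at least $d$ from the other three. Call it $v$. We have $|\gamma(m)|\le\Delta(1)m^{-1/2}$, so the covariances of $B_v$ with the other variables are $O(d^{-1/2})$. By (8), the covariance matrix of at most three distinct coordinates of $B$ has a uniformly bounded inverse. The conditional mean of $B_v$ given the other variables therefore has standard deviation $\kappa\le Cd^{-1/2}$.

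The function $\psi$ has no Hermite terms of order below $6$. By Mehler's formula, the conditional expectation of $\psi_v$ has norm at most $\kappa^6\|\psi\|_\infty$. Hence, for all $d\ge0$,
$$\big|\mathbb E_t\psi_i\psi_{i'}\psi_j\psi_{j'}\big|\le C(1+d)^{-3}.$$
This bound is summable over $(i-i',j-j')\in\mathbb Z^2$. Since $2|\gamma_{ij}\gamma_{i'j'}|\le\gamma_{ij}^2+\gamma_{i'j'}^2$, the right side of (10) is at most $CD^2$. This proves (a).

(b) Only the lower bounds remain. By the discussion before the theorem, there is a smooth function $g$, bounded together with its derivatives, which is a function of $G$ and has $\mathbb Eg(Z_0)=0$ and $\mathbb Eg'(Z_0)=1$. We may assume $D>0$. Let $0\le t\le1$, and define the following functions of $B$:
$$T=D^{-1}\sum\gamma_{ij}\,g(B_i)g(B_j),\qquad S=\sum\gamma_{ij}\,\partial_i\partial_jT=D^{-1}\sum\gamma_{ij}^2\,g'(B_i)g'(B_j).$$
The spectral density of $\{g(Z_i)\}$ is a summable positive combination of normalized convolution powers of $f$, so it is bounded. This gives $\mathbb E_t|\nabla T|^2\le C$. Since $\Sigma_t$ has norm at most $\|f\|_\infty$, the Gaussian Poincaré inequality yields $\operatorname{Var}_tT\le C$.

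Also $|S|\le CD$ and $\mathbb E_tg'(B_i)g'(B_j)=1+O(|\gamma_{ij}|)$. Thus $D/2\le\mathbb E_tS\le2D$ when $n$ is large. By (9) and $\mathbb E_0T=0$,
$$tD/2\le\mathbb E_tT\le2tD.$$

If $\Delta(1)=\infty$, then $D$ can be made arbitrarily large. Chebyshev's inequality gives $\beta_X(n)=1$ for large $n$, and hence for all $n$ by monotonicity.

If $\Delta(1)<\infty$, then $\mathbb E_tT^2\le C$. For $0<\theta\le1$, (9) gives
$$\frac d{dt}\mathbb E_t\sin(\theta T)\ge\theta\,\mathbb E_t[S\cos(\theta T)]-\theta^2D\,\mathbb E_t|\nabla T|^2\ge\theta D\Big(\frac12-C\theta\Big).$$
Fix $\theta$ so small that $C\theta\le1/4$. Integrating over $t\in[0,1]$ gives $2\beta_X(n)\ge\theta D/4$. Now let $D$ increase to $\Delta(n)$. ∎

For antipersistent fractional Gaussian noise, we obtain a complete classification.

**Proposition 6.** *Let $\{Z_i\}$ be fractional Gaussian noise with $0<H<1/2$. Then $\{G(Z_i)\}$ is strong mixing if and only if $G$ is not invertible. In that case $\rho_X(n)\to0$ and $\beta_X(n)=O(n^{2H-1})$. If $G$ is a polynomial that is neither monotone nor even, then $\beta_X(n)\asymp n^{2H-1}$.*

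*Proof.* By self-similarity, $Z_1+\dots+Z_n$ and $Z_{2n+1}+\dots+Z_{3n}$ have correlation $\gamma(2)\ne0$ for every $n$. So $\{Z_i\}$ is not strong mixing, and neither is any invertible transformation of it.

On the other hand, $f(\lambda)\asymp|\lambda|^{1-2H}$ and $\gamma(n)\sim H(2H-1)n^{2H-2}$ (Pipiras and Taqqu [10], Chapter 2). Hence (1) holds, $\sum|\gamma(n)|<\infty$ and $\Delta(n)\asymp n^{2H-1}$. Apply Theorems 1 and 5. ∎

**Remark 7.** In Proposition 6, $\{Z_i^3\}$ is not strong mixing, while $\{Z_i^3-\delta Z_i\}$ is absolutely regular for every $\delta>0$. Likewise, $\{H_m(Z_i)\}$ is absolutely regular for every $m\ge2$, because $H_m$ has $m$ distinct real zeros. This contrasts with the case $H>1/2$, where the SRD processes $\{H_m(Z_i)\}$ with $m$ odd are not strong mixing by [1].

**Remark 8.** Can (1) be dropped from Theorem 1(a)? It cannot, and the bound $a<1$ on the order of the zero cannot be replaced by a larger one. Let $f(\lambda)=c|1-e^{\mathrm i\lambda}|^a$ with $1<a<2$, and let $G(x)=x\bmod2\pi$. Then $f$ is continuous and $G$ is not invertible. We can write $Z_j=Y_j-Y_{j-1}$, where $\{Y_j\}$ is stationary Gaussian with spectral density $c|1-e^{\mathrm i\lambda}|^{a-2}$.

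For $j,k\le0$, the variable $e^{\mathrm i(Y_j-Y_k)}$ is a function of $\{X_l,l\le0\}$. Average over $k$ and use the ergodic theorem. Since $\mathbb Ee^{-\mathrm iY_0}\ne0$, the variable $e^{\mathrm iY_j}$ is also such a function. The same argument applies to the future. So if $\{X_j\}$ were strong mixing, $\{\sin Y_j\}$ would be too.

After standardization, $\{Y_j\}$ satisfies (1) and $\sin Y_j$ has Hermite rank $1$. Theorem 1(b) and the Helson–Sarason theorem would then put $|\lambda|^{a-2}$ in every $L^q$, which is false. This example is not a polynomial, and our theorems do not decide the case of non-monotone polynomials when $a\ge1$.
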